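# High-accuracy global solutions and solution paths of sparse quadratic minimization with a well-conditioned Stieltjes matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the cost of globally solving $\ell_0$- and capped $\ell_1$-regularized quadratic programs with a Stieltjes matrix. These problems reduce to submodular minimization, but the resulting time bounds are at least cubic in the number $n$ of variables. Suppose that the matrix has $m$ nonzero entries and condition number at most $\kappa$, and that each datum has $L\ge\log_2(2n\kappa)$ bits. Let $b\le n$ be the largest number of variables within graph distance $O(\sqrt\kappa L)$ of one variable. We give a deterministic algorithm that comes within $2^{-L}$ of the global minimum in time $(\sqrt\kappa\,mb)^{1+o(1)}L^{O(1)}$, allowing signed variables, unequal weights and active bounds. For nonnegative variables, the same time suffices for the entire solution path. On a lattice of fixed dimension with bounded $\kappa$, both bounds are $n^{1+o(1)}L^{O(1)}$. On general graphs with bounded $\kappa$, the path bound is $(mn)^{1+o(1)}L^{O(1)}$, and its exponent cannot be lowered unless the $k$-cycle hypothesis fails. The algorithms rest on a structural result: up to a negligible error, the nonconvex objective grows quadratically with the distance from a short list of values in each coordinate.

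**Keywords** Sparse optimization · Solution paths · Stieltjes matrices · Global optimization · Network flows

**Mathematics Subject Classification** 90C20 · 90C26 · 90C31 · 90C35 · 68Q25

## 1 Introduction

Let $Q\in\mathbb R^{n\times n}$ be a Stieltjes matrix, that is, symmetric positive definite with nonpositive off-diagonal entries. Write $\theta_0(x)\triangleq q^\top x+\frac12x^\top Qx$. For bounds $\ell\le0\le u$, weights $p>0$ and a parameter $\gamma\ge0$, two problems are studied:

- the $\ell_0$-problem, where $|t|_0=1$ for $t\ne0$ and $|0|_0=0$,
$$f_0(\gamma)\triangleq\min_{\ell\le x\le u}\ \theta_0(x)+\gamma\sum_{i=1}^np_i|x_i|_0;\tag{1}$$
- for a scalar $\delta>0$, the capped $\ell_1$-problem
$$f_{\rm cap}(\gamma)\triangleq\min_{\ell\le x\le u}\ \theta_\gamma(x),\qquad \theta_\gamma(x)\triangleq\theta_0(x)+\gamma\sum_{i=1}^np_i\min\Big(\frac{|x_i|}{\delta},1\Big).\tag{2}$$

We seek global solutions, both for one value of $\gamma$ and for all values at once.

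### 1.1 Motivation

The leading example is the estimation of a sparse Gaussian Markov random field (GMRF) from observations $y$ on a square grid with edge set $E$:
$$\min_x\ \frac1{\sigma^2}\sum_i(y_i-x_i)^2+\sum_{ij\in E}(x_i-x_j)^2+\gamma\sum_i|x_i|_0.\tag{3}$$
Its Hessian has condition number at most $1+8\sigma^2$, whatever the size of the grid.

He, Han, Gómez, Cui and Pang [15] compared three solution paths for this model. The global $\ell_0$-path gave the best objective values, but took them more than a day on instances with 225 variables. For $q\le0$ they noted that a strongly polynomial method exists, and estimated its cost at about $O(n^7)$ [15, Remark 9]. The convex $\ell_1$-path was fast but of lower quality. They therefore proposed a path of local minimizers of (2) as a compromise.

Their comparison raises the question of how much global optimality must cost. We show that, asymptotically, it costs very little on well-conditioned lattice models. With nonnegative variables, the entire global path can be computed to high accuracy in almost the time needed to read the data.

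### 1.2 Contributions and organization

The analytical contribution is Theorem 7. Problem (2) may have exponentially many nearly optimal solutions that lie far apart. Nevertheless, each coordinate has a short list of *anchors*, and the objective grows quadratically with the distance to these lists. Hence there is a small nonuniform grid on which a minimum cut solves the problem to high accuracy.

The computational contribution is a method that finds such a grid without knowing the anchors. In each iteration, minimum-cost flows select the cells to bisect, and the error bound is halved. Bisection on $\gamma$ then gives the whole path for nonnegative variables.

Our bounds are polynomial in $\kappa$ and in the number of bits of accuracy. They are not strongly polynomial.

Section 2 states the results and reviews earlier work. Section 3 adapts two known facts, and Sect. 4 proves the anchor theorem. Section 5 treats a fixed $\gamma$, Sect. 6 treats paths, and Sect. 7 proves the lower bound.

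**Notation.** Let $[n]\triangleq\{1,\dots,n\}$. The graph of $Q$ has an edge $ij$ when $i\ne j$ and $Q_{ij}\neq0$. The set of vertices within distance $r$ of $i$ is $B_r(i)$. Row $i$ of $Q$ has $d_i\ge1$ nonzero entries, and $m\triangleq\sum_id_i$. A feasible point is *$\varepsilon$-optimal* if its value exceeds the global minimum by at most $\varepsilon$.

## 2 The problem setting and the main results

A number is *$L$-bit* if it is an integer multiple of $2^{-L}$ and has absolute value at most $2^L$. The following assumptions are in force throughout.

- For a given integer $\kappa$, we have $\kappa^{-1}I\preceq Q\preceq I$.
- The bounds satisfy $-1\le\ell_i<u_i\le1$, and $\delta$ is smaller than every nonzero $|\ell_i|$ and $u_i$.
- All data are $L$-bit numbers, and $2^L\ge2n\kappa$.

The normalizations of $Q$ and of the bounds are obtained by scaling with powers of two. Infinite bounds can first be made finite, because a minimizer has $\theta_0(x)\le0$ and hence $\|x\|_2\le2\kappa\|q\|_2$. Higher accuracy is requested by increasing $L$.

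For a sufficiently large absolute constant $C$, put
$$b\triangleq\max_i\big|B_{\lceil C\sqrt\kappa L\rceil}(i)\big|\le n.$$
We write $O^*(T)$ for $T^{1+o(1)}L^{O(1)}$. All our algorithms for (1) and (2) are deterministic.

**Theorem 1.** *For a given $\gamma$, a $2^{-L}$-optimal solution of (1), or of (2), can be computed in time $O^*(\sqrt\kappa\,mb)$.*

### Solution paths

Suppose that $\ell=0$. This also covers the case $q\le0$, in which all minimizers are nonnegative [15, Propositions 8 and 22]. For $S\subseteq[n]$, define
$$v(S)\triangleq\min\{\theta_0(x):0\le x\le u,\ x_i=0\text{ for }i\notin S\},\qquad F^0_\gamma(S)\triangleq v(S)+\gamma\sum_{i\in S}p_i,$$
$$F_\gamma(S)\triangleq\min\{\theta_\gamma(x):\delta\le x_i\le u_i\text{ for }i\in S,\ \ 0\le x_i\le\delta\text{ for }i\notin S\}.$$
These are convex quadratic programs. We have $f_0(\gamma)=\min_SF^0_\gamma(S)$ and $f_{\rm cap}(\gamma)=\min_SF_\gamma(S)$.

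An *$\varepsilon$-accurate $\ell_0$-path* is a list of thresholds $\gamma_1,\dots,\gamma_n$ such that the sets $S(\gamma)\triangleq\{i:\gamma<\gamma_i\}$ satisfy
$$F^0_\gamma(S(\gamma))\le f_0(\gamma)+\varepsilon\qquad\text{for every real }\gamma\ge0.$$
An $\varepsilon$-accurate capped $\ell_1$-path is defined in the same way with $F_\gamma$ and $f_{\rm cap}$.

**Theorem 2.**

*(a) If $\ell=0$, a $2^{-L}$-accurate $\ell_0$-path or capped $\ell_1$-path can be computed in time $O^*(\sqrt\kappa\,mb)$.*

*(b) Let $\ell\le0$ be arbitrary and let all $p_i=1$. In time $O^*(\sqrt\kappa\,mbn)$, one can partition $[0,\infty)$ into intervals and find, for each interval, a point that is $2^{-L}$-optimal for (1) throughout it.*

An accelerated gradient method solves one convex $\ell_1$-problem in $O^*(\sqrt\kappa\,m)$ time. The bound in (a) thus corresponds to about $b$ such solves. On a subgraph of $\mathbb Z^d$ with $d$ fixed, $m=O(n)$ and $b=O((\sqrt\kappa L)^d)$, which gives the following.

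**Corollary 3.** *Let the graph of $Q$ be a subgraph of $\mathbb Z^d$, with $d$ and $\kappa$ bounded, as in (3) with bounded $\sigma$. Then the time in Theorems 1 and 2(a) is $n^{1+o(1)}L^{O(1)}$, and the time in Theorem 2(b) is $n^{2+o(1)}L^{O(1)}$.*

The *$k$-cycle hypothesis* [3] states that for every $c>0$ there is a $k$ such that no randomized algorithm detects a directed $k$-cycle in graphs with $M$ arcs in time $O(M^{2-c})$.

**Theorem 4.** *Under the $k$-cycle hypothesis, for no $c>0$ can $2^{-L}$-accurate $\ell_0$-paths be computed in time $(mn)^{1-c}L^{O(1)}$. This holds even for instances with $\kappa=4$, $\ell=0$ and $q\le0$.*

### Earlier work

Atamtürk and Gómez [4] reduced the one-signed case of (1) to submodular minimization. Han, Gómez and Pang [14] removed the sign restriction. The fastest general methods for submodular minimization use $\tilde O(n^2)$ function evaluations and $\tilde O(n^3)$ further operations. This bound is due to Lee, Sidford and Wong [18] in the weakly polynomial setting, and to Ene and Nguyen [13] in the strongly polynomial setting. Here the function being evaluated is the value of a quadratic program.

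Bhathena, Fattahi, Gómez and Küçükyavuz solve the unconstrained problem exactly in $O(n^2)$ time on trees [9]. They obtain linear time under assumptions that include bounded treewidth, polynomial volume growth and a margin condition [10]. They do not need the Stieltjes property. We need neither bounded treewidth nor a margin; the square grid has treewidth $\sqrt n$.

Uniform discretization leads to minimum cuts [17] or to discrete submodular minimization [5, 7], at a cost polynomial in $1/\varepsilon$. Axiotis et al. [6] reduce sums of submodular functions with small supports to maximum flows, with logarithmic dependence on the accuracy. If $q$ has one sign and no bound is active, a truncated Neumann series puts the $\ell_0$-problem into their form, at the price of a higher power of $b$. That expansion does not cover mixed signs or active bounds. We use their idea of repeatedly approximating a residual function by a cut function in Sect. 5.2.

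To our knowledge, no subcubic worst-case bound with polylogarithmic dependence on $1/\varepsilon$ has been given for (3), even for a single $\gamma$.

## 3 Two preliminary facts: known results adapted

The first lemma combines a comparison argument with the polynomial approximation method of Demko, Moss and Smith [12]. For an integer $r\ge1$, let
$$\lambda_r\triangleq4\kappa\sqrt n\,e^{-2r/\sqrt\kappa}.$$

**Lemma 5.** *Let each $g_j$ and $g_j'$ be convex and piecewise affine on a nonempty closed subinterval of $[-1,1]$, and $+\infty$ elsewhere. Let $x$ and $x'$ minimize $\theta_0+\sum_jg_j$ and $\theta_0+\sum_jg'_j$, respectively. If $g_j=g'_j$ for all $j\in B_r(i)$, then $|x_i-x_i'|\le\lambda_r$.*

*Proof.* Put $w_j\triangleq|x_j-x'_j|$. For $j\in B_r(i)$, the optimality conditions and the monotonicity of $\partial g_j$ give
$$(x_j-x_j')\,(Q(x-x'))_j\le0.$$
Since the off-diagonal entries of $Q$ are nonpositive, this implies $(Qw)_j\le0$ when $w_j>0$. The same inequality is immediate when $w_j=0$.

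Thus $z\triangleq\max(Qw,0)$ vanishes on $B_r(i)$, and $\|z\|_2\le2\sqrt n$. Since $Q^{-1}$ is entrywise nonnegative, $w\le Q^{-1}z$.

Chebyshev approximation gives a polynomial $P$ of degree less than $r$ with $|1-tP(t)|\le2e^{-2r/\sqrt\kappa}$ on $[1/\kappa,1]$. We have $(P(Q)z)_i=0$, so
$$w_i\le\|Q^{-1}-P(Q)\|_2\,\|z\|_2\le\lambda_r.\qquad\square$$

**Lemma 6.** *For all $\gamma\ge0$, $f_{\rm cap}(\gamma)\le f_0(\gamma)$. If the components of a feasible $x$ with $|x_i|<\delta$ are set to zero, the resulting point has value at most $\theta_\gamma(x)+2^{2L}\delta$ in (1). If $\ell=0$, then $F^0_\gamma(S)\le F_\gamma(S)+2^{2L}\delta$ for all $S$. These statements do not require $\delta$ to be $L$-bit.*

*Proof.* The capped penalty never exceeds the $\ell_0$-penalty, and they agree when $|x_i|\ge\delta$. Setting components of size at most $\delta$ to zero moves $x$ by at most $\sqrt n\,\delta$. On the box, $\|\nabla\theta_0\|_2\le\sqrt n(2^L+1)$, and $n(2^L+1)\le2^{2L}$. □

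Taking $\delta=2^{-3L-1}$, it therefore suffices to prove Theorems 1 and 2(a) for problem (2), with $L$ replaced by a constant multiple of itself.

## 4 Quadratic growth away from few anchors: a new result

In this section and the next we consider
$$H^*\triangleq\min_{x\in X}H(x),\qquad H(x)\triangleq\theta_0(x)+\sum_{i=1}^n\rho_i(x_i).\tag{4}$$
Here $X\subseteq[-1,1]^n$ is a product of nondegenerate closed intervals. Each $\rho_i$ is continuous and has at most four affine pieces. The endpoints of the pieces, and the values of $\rho_i$ there, are $L$-bit numbers.

Let $U$ be the set of indices $i$ for which $\rho_i$ is not convex. Fix an integer $r\ge2\sqrt\kappa L$, and define
$$\nu_i\triangleq1+|U\cap B_r(i)|,\qquad W\triangleq\sum_id_i\nu_i,\qquad\lambda\triangleq2^{-L-2}.$$
Then $\lambda_r\le2^{L+1}e^{-4L}\le\lambda$.

**Theorem 7.** *There are sets $C_i\subset\mathbb R$ with $1\le|C_i|\le6\nu_i$ such that*
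$$H(x)\ \ge\ H^*-2n\lambda^2+\frac1{8\kappa}\sum_{i=1}^n\operatorname{dist}(x_i,C_i)^2\qquad\text{for all }x\in X.\tag{5}$$

*Proof.* Fix a finite set $Z$ that has a point within $\lambda$ of every point of $[-1,1]$. Let $\mathcal A$ be the finite family of tuples $A=(A_1,\dots,A_n)$ with $A_i\subseteq Z$ and $1\le|A_i|\le3\nu_i$. Put
$$g_A(x)\triangleq H(x)-H^*+2n\lambda^2-\frac1{4\kappa}\sum_i\operatorname{dist}(x_i,A_i)^2.$$

*Step 1: on every finite chain in $X$, some $g_A$ is nonnegative.* Chains refer to the componentwise order. For $j\in U$, label $x_j$ by the index $z_j$ of the leftmost piece of $\rho_j$ that contains it. Let $X_z$ be the box obtained by restricting each $x_j$, $j\in U$, to piece $z_j$. On $X_z$ the function $H$ is strongly convex. If $x^z$ is its minimizer there, then
$$H(x)\ge H^*+\frac1{2\kappa}\|x-x^z\|_2^2\qquad(x\in X_z).\tag{6}$$

Along a chain, each label is nondecreasing and so changes at most three times. Hence the restriction of $z$ to $U\cap B_r(i)$ takes at most $3\nu_i$ values. For each value, choose one label vector $z$ of the chain that has it, and put into $A_i$ a point of $Z$ within $\lambda$ of $x^z_i$.

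By Lemma 5, $\operatorname{dist}(x_i^z,A_i)\le2\lambda$ for every label vector $z$ of the chain. A point $x$ of the chain with label vector $z$ therefore satisfies
$$\operatorname{dist}(x_i,A_i)^2\le2(x_i-x^z_i)^2+8\lambda^2.$$
Together with (6), this gives $g_A(x)\ge0$.

*Step 2: some mixture of the $g_A$ is nonnegative on all of $X$.* Let $\xi$ be a random vector with finite support in $X$. Define $\xi'$ by evaluating the quantile functions of all the $\xi_i$ at one common uniform random variable. This is the monotone rearrangement used for submodular functions in [7].

The support of $\xi'$ is a finite chain, and its marginals are those of $\xi$. The rearrangement inequality gives $\mathbb E\,\xi'_i\xi'_j\ge\mathbb E\,\xi_i\xi_j$. The only nonseparable terms of $g_A$ are $Q_{ij}x_ix_j$ with $Q_{ij}\le0$. By Step 1, some $A$ therefore satisfies
$$\mathbb E\,g_A(\xi)\ge\mathbb E\,g_A(\xi')\ge0.$$

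It follows that the convex hull of $\{(g_A(x))_{A\in\mathcal A}:x\in X\}$ misses the open negative orthant. Separating these two sets yields a probability vector $\pi$ with
$$\sum_A\pi_Ag_A(x)\ge0\qquad\text{for all }x\in X.\tag{7}$$

*Step 3: the mixture can be replaced by one tuple.* Give $t\in Z$ the mass $\pi\{A:t\in A_i\}$. The total mass lies in $[1,3\nu_i]$. Scan $Z$ from left to right, accumulating mass. Whenever the accumulated mass exceeds $1/2$, put the current point into $C_i$ and restart from zero.

Then $1\le|C_i|\le6\nu_i$, and each component of $\mathbb R\setminus C_i$ has mass at most $1/2$. If $A$ is drawn from $\pi$, the set $A_i$ misses any given component with probability at least $1/2$. Consequently
$$\sum_A\pi_A\operatorname{dist}(t,A_i)^2\ge\tfrac12\operatorname{dist}(t,C_i)^2\qquad(t\in\mathbb R).$$
Substituting this into (7) proves (5). □

## 5 Computing a global solution for a fixed parameter

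### 5.1 Grids and their accuracy

A *grid* is a finite product $G=\prod_iG_i\subset X$ in which $G_i$ contains the endpoints of all pieces of $\rho_i$. A *cell* is an interval between consecutive points of $G_i$. Define
$$\operatorname{size}(G)\triangleq\sum_id_i|G_i|.$$

For $s\in G_i$, let $h_i(s)$ be the least power of two that is at least the length of each cell with endpoint $s$. Put $e_i(s)\triangleq h_i(s)^2$ and $e(x)\triangleq\sum_ie_i(x_i)$. We call $G$ *$\eta$-accurate* if
$$e(x)\le g(x)\triangleq H(x)-H^*+\eta\qquad\text{for all }x\in G.$$

For $x\in X$, let $\hat x\in G$ be obtained by rounding each $x_i$ independently to an endpoint of its cell, with $\mathbb E\,\hat x_i=x_i$.

**Lemma 8.** *If $G$ is $\eta$-accurate, then*
$$\mathbb E\,e(\hat x)\le\mathbb E\,g(\hat x)\le\tfrac87\,g(x)\qquad(x\in X).$$
*In particular, $\min_GH\le H^*+\eta/7$.*

*Proof.* The penalties are affine on cells and the roundings are independent. Also $Q_{ii}\le1$, and $\operatorname{Var}(\hat x_i)$ is at most a quarter of the squared cell length. Hence
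$$\mathbb E\,g(\hat x)=g(x)+\tfrac12\sum_iQ_{ii}\operatorname{Var}(\hat x_i)\le g(x)+\tfrac18\mathbb E\,e(\hat x)\le g(x)+\tfrac18\mathbb E\,g(\hat x).$$
For the last assertion, take $x$ to be a minimizer of $H$. □

### 5.2 Separable minorants by network flows

A *minorant* of $H$ on $G$ is a pair $(\tau,w)$, with $\tau\in\mathbb R$ and $w_i:G_i\to\mathbb R_+$, such that
$$\tau+\sum_iw_i(x_i)\le H(x)\qquad(x\in G).$$
For $c>0$, its *score* is
$$\Phi(\tau,w)\triangleq\tau-c\sum_id_i\sum_{s\in G_i}\Big(1-\frac{w_i(s)}{16e_i(s)}\Big)_+.\tag{8}$$
The score is concave and nondecreasing in $(\tau,w)$. It rewards a high lower bound $\tau$, and charges for grid points whose slack $w_i(s)$ is small relative to the discretization error. Let $\Phi^*\le\min_GH$ be the supremum of the scores.

**Proposition 9.** *Suppose that the points of each $G_i$, and the values of $\rho_i$ at them, are $O(L)$-bit numbers. Let $c$ and $\zeta$ be $O(L)$-bit powers of two. In time $O^*(\operatorname{size}(G))$, one can compute a minorant $(\tau,w)$ and a point $\tilde x\in G$ such that*
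$$\Phi(\tau,w)\ge\Phi^*-\zeta,\qquad H(\tilde x)-\tau\le4\big(\min_GH-\tau\big).$$

We use the following theorem of van den Brand et al. [11]. Consider a network with $M$ arcs whose capacities, demands and costs are integers of absolute value at most $2^P$. An integral minimum-cost flow can be found deterministically in time $M^{1+o(1)}P^{O(1)}$.

Our networks have the nodes of Ishikawa's construction [17]. For $G_i=\{s_0<\dots<s_K\}$, create nodes $(i,0),\dots,(i,K+1)$. Identify the first with the source and the last with the sink. For $x\in G$, put $z_{(i,k)}\triangleq\mathbf 1[x_i\ge s_k]$ for $k\le K$, and $z_{\rm sink}\triangleq0$.

A *cut term* is a function $\omega z_\alpha(1-z_\beta)$, where $\alpha,\beta$ are nodes and $\omega\ge0$. Ishikawa's construction uses about $|G_i||G_j|$ cut terms for the edge $ij$. The next lemma reduces this number at the cost of a constant factor in accuracy.

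**Lemma 10.** *Let $R(s,t)=f(s)+f'(t)-ast$ be nonnegative on $G_i\times G_j$, where $a=-Q_{ij}>0$. Suppose that its three terms take $P$-bit values, with $P\ge L$. In time $(|G_i|+|G_j|)P^{O(1)}$, one can construct a sum $\tilde R$ of $O((|G_i|+|G_j|)P)$ cut terms on the nodes of $i$ and $j$ such that $R/4\le\tilde R\le R$. Its coefficients have $P+O(L)$ bits.*

*Proof.* Let $\check f$ be the greatest convex minorant of $f$. Write its slope on $[s_{k-1},s_k]$ as $at_k$, so that $t_1\le\dots\le t_K$. For $t\in G_j$, put
$$\psi(t)\triangleq\max_{s\in G_i}\big(ast-\check f(s)\big)=\max_{s\in G_i}\big(ast-f(s)\big)\le f'(t).$$
The increments of $s\mapsto\check f(s)-ast$ are $a(s_k-s_{k-1})(t_k-t)$, and the negative ones come first. Subtracting the minimum of this function, which is $-\psi(t)$, gives
$$\begin{aligned}R(s,t)={}&(f-\check f)(s)+(f'-\psi)(t)\\&+\sum_{k=1}^Ka(s_k-s_{k-1})\Big(\mathbf 1[s\ge s_k](t_k-t)_++\mathbf 1[s<s_k](t-t_k)_+\Big).\end{aligned}$$

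This is a sum of $J=2K+2$ nonnegative summands. Replace the value of each summand by zero if it is below $2^{-P}/(4J)$, and otherwise round it down to a power of two. The resulting sum satisfies
$$\tfrac12\big(R-2^{-P}/4\big)\le\tilde R\le R.$$
Every nonzero value of $R$ is at least $2^{-P}$, so $\tilde R\ge R/4$.

Each of the last $2K$ rounded summands is a threshold indicator in $s$ times a step function of $t$ that is monotone in the opposite direction. The step function takes $O(P)$ values, because $R\le3\cdot2^P$ and $J\le2^{O(L)}$. The summand is therefore a sum of $O(P)$ cut terms. The two univariate summands are sums of cut terms as well, since $\mathbf 1[x_i=s_k]=z_{(i,k)}(1-z_{(i,k+1)})$.

The function $\check f$ is found by a planar convex hull computation. The values of $\psi$ and the locations of the steps are found by binary search. □

*Proof of Proposition 9.* We maintain an identity
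$$H(x)=\tau+\sum_iw_i(x_i)+\sum_{\text{edges }ij}R_{ij}(x_i,x_j)\qquad(x\in G),\tag{9}$$
in which $w_i\ge0$ and
$$R_{ij}(s,t)=f_{ij}(s)+f_{ji}(t)+Q_{ij}st\ge0.$$
In particular, $(\tau,w)$ is a minorant. As in [1], only univariate functions are stored. To start, take $R_{ij}=|Q_{ij}|(1-st)$, shift each univariate part of $H$ to have minimum zero, and collect the constants in $\tau$. Initially $\Phi^*-\Phi(\tau,w)\le2^{O(L)}$.

Apply Lemma 10 to every edge, and let $\tilde H$ be the right-hand side of (9) with $\tilde R_{ij}$ in place of $R_{ij}$. Then
$$\tfrac34\Big(\tau+\sum_iw_i\Big)+\tfrac14H\ \le\ \tilde H\ \le\ H.\tag{10}$$
Build a network with two kinds of arcs:

- an arc $\alpha\to\beta$ with flow in $[0,\omega]$ for each cut term $\omega z_\alpha(1-z_\beta)$ of each $\tilde R_{ij}$;
- a *spine arc* $(i,k)\to(i,k+1)$ with flow in $(-\infty,w_i(s_k)]$ for each $s_k\in G_i$.

*Every flow gives a new identity (9).* A feasible flow $\varphi$ of value $|\varphi|$, possibly negative, satisfies $|\varphi|=\sum\varphi_{\alpha\beta}(z_\alpha-z_\beta)$ for all $x\in G$, by flow conservation. Add $|\varphi|$ to $\tau$. Subtract the flow on each spine arc from the corresponding $w_i(s_k)$. For each arc belonging to the edge $ij$, subtract $\varphi_{\alpha\beta}(z_\alpha-z_\beta)$ from $R_{ij}$.

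These changes preserve (9), the form of $R_{ij}$, and $w\ge0$. They preserve $R_{ij}\ge0$ because $\tilde R_{ij}\le R_{ij}$ and $\varphi_{\alpha\beta}(z_\alpha-z_\beta)\le\omega z_\alpha(1-z_\beta)$.

*Every minorant $(\tau',w')$ of $\tilde H$ is dominated by the result of some flow.* Give each spine arc the capacity $w_i(s_k)-w'_i(s_k)+M_0$, with $M_0$ large enough to make these numbers nonnegative. Give it infinite reverse capacity. The finite cuts then correspond to the points $x\in G$, and have capacity
$$\tilde H(x)-\tau-\sum_iw_i'(x_i)+nM_0\ \ge\ \tau'-\tau+nM_0.$$
Take a maximum flow and subtract $M_0$ along each of the $n$ spines. The result is feasible in our network, has value at least $\tau'-\tau$, and leaves slacks at least $w'$.

*Convergence.* In each iteration we choose a flow that maximizes the new score. Let $(\tau^\circ,w^\circ)$ be any minorant of $H$. By (10), the pair $\frac34(\tau,w)+\frac14(\tau^\circ,w^\circ)$ is a minorant of $\tilde H$. Since $\Phi$ is concave and nondecreasing, the new score is at least $\frac34\Phi(\tau,w)+\frac14\Phi^*$. Thus $O(L)$ iterations reach the tolerance $\zeta$.

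*Cost.* Maximizing the score is a minimum-cost circulation problem. It has an unrestricted return arc of cost $-1$, and two parallel arcs for the two linear pieces of the cost on each spine arc. Its data are dyadic because $c$ and the $e_i(s)$ are powers of two.

The score is bounded above, so a basic optimal solution exists. Its flows are bounded by the sum of the absolute values of the finite arc bounds, and this sum can replace the infinite bounds. After scaling, [11] applies.

If the stored numbers have $P$ bits, one iteration produces numbers with $P+O(L+\log P)$ bits. Hence $P=O(L^2)$ throughout, and every network has $O(L^2\operatorname{size}(G))$ arcs. This proves the time bound.

Finally, form $\tilde H$ for the last identity (9), and compute a minimizer $\tilde x$ of $\tilde H$ by a minimum cut. By (10) and $w\ge0$,
$$H(\tilde x)-\tau\le4\big(\tilde H(\tilde x)-\tau\big)\le4\big(\min_GH-\tau\big).\qquad\square$$

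### 5.3 The overall scheme and its complexity

**Algorithm I: Global minimization of (4).**

*Initialization.* Let $G_i$ consist of the endpoints of the pieces of $\rho_i$. Set $\eta=2^{L+1}$ and $N=624\lceil\sqrt\kappa\rceil(3L+5)W$.

*General iteration.* Let $c$ be the power of two in $(\eta/(8N),\eta/(4N)]$. Compute $(\tau,w)$ and $\tilde x$ by Proposition 9 with $\zeta=\eta/4$. If $\eta=2^{-L-2}$, return $\tilde x$. Otherwise, mark every $s\in G_i$ with $w_i(s)<8e_i(s)$. Bisect once each cell that has a marked endpoint, halve $\eta$, and repeat. □

The initial grid is $\eta$-accurate, since $e\le4n\le2^{L+1}$. There are $2L+3$ rounds of bisection. Thus all grid points and penalty values have $O(L)$ bits. Moreover, every $h_i(s)$ lies between $2^{-3L-3}$ and $2$, so it takes one of $3L+5$ values.

**Lemma 11.** *Suppose that an iteration starts with an $\eta$-accurate grid $G$. Then $\tau\ge H^*-\eta$. The refined grid $G'$ is $\eta/2$-accurate, and $\operatorname{size}(G')\le\operatorname{size}(G)+32N$.*

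*Proof.* By Theorem 7, the pair
$$\tau^\circ=H^*-2n\lambda^2,\qquad w_i^\circ(s)=\operatorname{dist}(s,C_i)^2/(8\kappa)$$
is a minorant. A point $s$ contributes to the sum in (8) for this pair only if $\operatorname{dist}(s,C_i)<12\sqrt\kappa\,h_i(s)$.

Fix an anchor and a value $h$, and consider the points $s$ with $h_i(s)=h$ that lie within $12\sqrt\kappa\,h$ of the anchor. Each is an endpoint of a cell of length in $(h/2,h]$, and that cell lies within $13\sqrt\kappa\,h$ of the anchor. There are at most $52\sqrt\kappa$ such cells, and so at most $104\sqrt\kappa$ such points.

Summing over the at most $6\nu_i$ anchors, the values of $h$ and the coordinates gives $\Phi(\tau^\circ,w^\circ)\ge\tau^\circ-cN$. Each of $2n\lambda^2$, $cN$ and $\zeta$ is at most $\eta/4$. Therefore
$$\tau\ge\Phi(\tau,w)\ge H^*-\tfrac34\eta.$$

Lemma 8 gives $\tau\le H^*+\eta/7$, so $\tau-\Phi(\tau,w)<\eta<8cN$. A marked point of $G_i$ contributes more than $cd_i/2$ to $\tau-\Phi(\tau,w)$, and it creates at most two new grid points. This proves the size bound.

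It remains to prove the accuracy of $G'$. Let $\bar e_i(s)$ be zero if $s$ is marked and $e_i(s)$ otherwise. For $x\in G$,
$$8\sum_i\bar e_i(x_i)\le\sum_iw_i(x_i)\le H(x)-\tau\le g(x).\tag{11}$$
Let $e'$ be the error function of $G'$. Take $x\in G'$, and let $\hat x$ be its random rounding to $G$. We claim that
$$e_i'(x_i)\le\mathbb E\big[\tfrac14e_i(\hat x_i)+\bar e_i(\hat x_i)\big].$$
There are three cases. At a marked point, $e_i'=e_i/4$. At an unmarked point of $G_i$, $e_i'\le e_i=\bar e_i$. At a new midpoint, $e'_i$ is at most a quarter of $e_i$ at either endpoint of the old cell.

Summing over $i$ and using (11) and Lemma 8, we obtain
$$e'(x)\le\big(\tfrac14+\tfrac18\big)\tfrac87\,g(x)\le\tfrac12g(x)\le H(x)-H^*+\eta/2.\qquad\square$$

**Theorem 12.** *Algorithm I returns a $2^{-L}$-optimal solution of (4) in time $O^*(\sqrt\kappa\,W)$.*

*Proof.* Breadth-first search to depth $r$ from each $j\in U$ computes $W$ in $O(W)$ steps. By Lemma 11, every grid has size $O(\sqrt\kappa\,WL^2)$. Proposition 9 then gives the running time. In the last iteration,
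$$H(\tilde x)\le4\min_GH-3\tau\le H^*+\tfrac47\eta+3\eta<H^*+2^{-L}.\qquad\square$$

*Proof of Theorem 1.* Problem (2) is an instance of (4) with $O(L)$-bit data and $W\le2mb$. Apply Theorem 12, and use Lemma 6 for (1). □

When the data are noisy, high accuracy identifies the optimal support exactly. The proof is an isolation argument in the spirit of [8].

**Corollary 13.** *Fix $\gamma>0$. Let the components of $q$ be independent real random variables with densities at most $2^L$. Within the time bound of Theorem 1, the support of a global minimizer of (1) can be found with probability at least $1-2^{-L}-\mathbb P(\|q\|_\infty>2^L)$.*

*Proof.* Regard the optimal value as a function $f(q_i)$ of one component of $q$. It is concave and 1-Lipschitz. Let $x,x'$ be $\varepsilon$-optimal, and put $t=\sqrt\varepsilon$. Using these points as candidates at $q_i\pm t$ gives
$$|x_i-x'_i|\le D_i\triangleq\frac{2f(q_i)-f(q_i+t)-f(q_i-t)+2\varepsilon}{t}.$$
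The second difference in the numerator is nonnegative, and its integral over $q_i\in\mathbb R$ is at most $2t^2$. Thus $\mathbb E\,D_i\le2^{L+2}\sqrt\varepsilon$. By Markov's inequality, all $D_i$ are at most $2^{3L+1}\sqrt\varepsilon$ except with probability $2^{-L}$.

Assume these bounds and $\|q\|_\infty\le2^L$. If $x_i\ne0=x_i'$, then setting $x_i$ to zero lowers the objective by at least $2^{-2L}-2^{L+1}D_i$. For a suitable $\varepsilon=2^{-O(L)}$ this exceeds $\varepsilon$, which is impossible. Hence all $\varepsilon$-optimal points have the same support. One of them is obtained by rounding $q$ to within $\varepsilon/(4n)$ and solving to accuracy $\varepsilon/2$. □

## 6 Computing the global solution paths

### 6.1 The nonnegatively constrained problem

Let $\ell=0$. We bisect the range of $\gamma$ and fix indices as their status becomes known, as is done for parametric cuts [16]. The first lemma is a standard monotonicity inequality [20]. The second shows that a subproblem need only involve the variables near its undecided indices.

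**Lemma 14.** *If $\gamma\le\gamma'$, then $F_\gamma(S\cup T)+F_{\gamma'}(S\cap T)\le F_\gamma(S)+F_{\gamma'}(T)$.*

*Proof.* Let $x$ and $y$ attain the two values on the right. Their componentwise maximum $x\vee y$ and minimum $x\wedge y$ are feasible for the two problems on the left. The signs of the off-diagonal entries of $Q$ give
$$\theta_0(x\vee y)+\theta_0(x\wedge y)\le\theta_0(x)+\theta_0(y).$$
The function $\Pi(x)\triangleq\sum_ip_i\min(x_i/\delta,1)$ is separable and nondecreasing. The sum of the two penalties therefore changes by $(\gamma-\gamma')\big(\Pi(x\vee y)-\Pi(x)\big)\le0$. □

**Lemma 15.** *Let $S^-\subsetneq S^+$, with membership testable in time $L^{O(1)}$, and let $U=S^+\setminus S^-$ be given as a list. Let $\bar\gamma\ge0$ and $\varepsilon_0>0$ be $O(L)$-bit numbers. For a suitable $r=O(\sqrt\kappa L)$, an $\varepsilon_0$-minimizer of $F_{\bar\gamma}$ over $S^-\subseteq S\subseteq S^+$ can be computed in time*
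$$O^*\Big(\sqrt\kappa\sum_id_i\,|U\cap B_{r+1}(i)|\Big).$$

*Proof.* The task amounts to minimizing $\theta_{\bar\gamma}$ over $[0,u]$, subject to $x_j\ge\delta$ on $S^-$ and $x_j\le\delta$ outside $S^+$. On this box, the penalties with indices outside $U$ are affine. Let $V\triangleq\bigcup_{j\in U}B_{r+1}(j)$. Form a truncated problem by replacing the interval of each $x_j$, $j\notin V$, by $\{0\}$.

In each of the two problems, fix $x_U=\xi$, omit the penalties indexed by $U$, and minimize over the other variables. Call the resulting values $\Psi(\xi)$ and $\Psi'(\xi)$, and the unique minimizers $x$ and $x'$. By Danskin's theorem,
$$\nabla(\Psi-\Psi')(\xi)=\big(Q(x-x')\big)_U.$$
The right-hand side involves only indices $k$ in or adjacent to $U$. For these, $B_r(k)\subseteq V$, so Lemma 5 gives $|x_k-x_k'|\le\lambda_r$. The gradient thus has norm at most $\sqrt n\lambda_r$, and $\Psi-\Psi'$ varies by at most $n\lambda_r$ on $[0,1]^U$.

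Choose $r=O(\sqrt\kappa L)$ so that $n\lambda_r\le\varepsilon_0/2$ and Theorem 12 applies with accuracy $\varepsilon_0/2$. Solve the truncated problem by that theorem, obtaining $\tilde x$. Then $\tilde x_U$ extends to an $\varepsilon_0$-optimal point of the untruncated problem. We may therefore return $S=S^-\cup\{j\in U:\tilde x_j\ge\delta\}$.

The matrix $Q_{VV}$ satisfies the same spectral bounds as $Q$, and distances in its graph are no shorter. For the truncated problem,
$$W\le\sum_{i\in V}d_i\big(1+|U\cap B_r(i)|\big)\le2\sum_id_i|U\cap B_{r+1}(i)|.$$
The set $V$ is found by breadth-first search within the same bound. □

**Algorithm II: The entire path for $\ell=0$.**

*Initialization.* Put $\Gamma=2^{3L}$ and $D=6L+1$. Let $\varepsilon_0$ be the largest power of two not exceeding $2^{-L-1}/(D+1)$. At depth zero there is one interval, $[0,\Gamma)$, with $(S^-,S^+)=(\emptyset,[n])$.

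*General iteration.* Process each interval $[\gamma',\gamma'')$ of the current depth. If its two sets coincide, nothing remains to be done on it. Otherwise, compute $S$ by Lemma 15 at the midpoint $\bar\gamma$.

- At a depth less than $D$, create $[\gamma',\bar\gamma)$ with the pair $(S,S^+)$, and $[\bar\gamma,\gamma'')$ with the pair $(S^-,S)$.
- At depth $D$, set $\gamma_i=\gamma''$ for $i\in S\setminus S^-$, and $\gamma_i=\gamma'$ for $i\in S^+\setminus S$. □

*Proof of Theorem 2(a).* By induction, at each depth an index $i$ lies in $S^+\setminus S^-$ for exactly one interval. It belongs to $S^-$ for the intervals to the left of that one, and lies outside $S^+$ for those to the right. Storing this one interval for each $i$ provides the membership tests.

It also follows that every threshold is assigned once. The resulting set $S(\gamma)$ equals the computed set $S$ on an interval processed at depth $D$. It equals the common set on an interval with $S^-=S^+$.

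*Accuracy.* For $\gamma\ge\Gamma$ and $S\ne\emptyset$,
$$F_\gamma(S)\ge\gamma\min_ip_i-\|q\|_1\ge0\ge F_\gamma(\emptyset).$$
Thus $S(\gamma)=\emptyset$ is optimal there.

Now consider one bisection. Let $\gamma\le\bar\gamma$, and let $T$ minimize $F_\gamma$ between $S^-$ and $S^+$. Lemma 14 gives
$$F_\gamma(T\cup S)\le F_\gamma(T)+F_{\bar\gamma}(S)-F_{\bar\gamma}(T\cap S)\le F_\gamma(T)+\varepsilon_0.$$
So the restriction to $(S,S^+)$ loses at most $\varepsilon_0$. For $\gamma\ge\bar\gamma$, the same argument applies with $T\cap S$.

An interval of depth $D$ has length $2^{-3L-1}$. Every difference $F_\gamma(S)-F_\gamma(T)$ is Lipschitz in $\gamma$ with constant $\sum_ip_i\le2^{2L}$. The total error at any $\gamma$ is therefore at most $(D+1)\varepsilon_0+2^{-L-1}\le2^{-L}$.

*Time.* The sets $U$ at one depth are disjoint. The sums in Lemma 15 therefore add up to at most $\sum_id_i|B_{r+1}(i)|\le mb$ at each depth. There are $O(L)$ depths.

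This proves the claim for (2). Lemma 6 transfers it to (1). □

### 6.2 Signed variables with equal weights

*Proof of Theorem 2(b).* For $\gamma\ge\Gamma=2^{3L}$, the point $x=0$ is optimal. Put $\omega=2^{-2L-1}$. Bisect $[0,\Gamma]$ recursively, solving (1) to accuracy $\omega/4$ at every endpoint by Theorem 1. Stop on an interval when its two solutions have the same number of nonzeros, or when its length is $\omega$. Assign the left solution to that interval.

In the first case, the left solution is $\omega/2$-optimal at both endpoints. Its error is convex in $\gamma$ because $f_0$ is concave, so it is $\omega/2$-optimal throughout. In the second case, its error is at most $\omega/4+n\omega\le2^{-L}$.

Let $k'$ and $k''$ be the support sizes found at two endpoints $\gamma'<\gamma''$. Adding the two near-optimality inequalities gives $(\gamma''-\gamma')(k''-k')\le\omega/2$. Since $\gamma''-\gamma'\ge\omega$, we get $k''\le k'$. Hence at most $n$ intervals are split at each depth, and $O(nL)$ problems are solved in total. □

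## 7 A lower bound for general graphs

We show that the thresholds of an accurate path reveal short cycles. Encoding closed walks in a matrix near the identity is a known source of lower bounds in numerical linear algebra [19].

*Proof of Theorem 4.* Fix $k\ge3$ and a digraph with $M$ arcs and no isolated vertices. Following [2], color its vertices at random with the residues modulo $k$, and keep only the arcs from a color $j$ to color $j+1$. A given $k$-cycle survives with probability at least $k^{-k}$.

Split each vertex $t$ of color zero into $t'$, which keeps the outgoing arcs, and $t''$, which keeps the incoming arcs. Forget the directions. The result is a graph with layers $0,\dots,k$, with $n=O(M)$ vertices and adjacency matrix $A$. The distance from $t'$ to $t''$ is at least $k$. It equals $k$ exactly when $t$ lies on a surviving $k$-cycle.

*The instance.* Let $\alpha$ be the largest power of two not exceeding $n^{-k-2}/16$. For a ranking $\pi$ of the vertices by $1,\dots,n$, set
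$$Q=\tfrac12(I-\alpha A),\qquad q=-\tfrac14\mathbf 1,\qquad\ell=0,\qquad u=\mathbf 1,\qquad p_i=\pi(i)/16.$$
Then $\frac14I\preceq Q\preceq I$ and $m=O(M)$. For every $S$, the entries of $-Q_{SS}^{-1}q_S$ lie in $[\frac12,1]$. The Neumann series thus gives
$$-16\,v(S)=\sum_{j\ge0}\alpha^j\,\#\{\text{walks of length }j\text{ in }S\}.$$
For $i\notin S$, put $\Delta(i\mid S)\triangleq16\big(v(S)-v(S\cup\{i\})\big)$. This is the corresponding sum over the walks in $S\cup\{i\}$ that visit $i$. There are at most $n^{j+1}$ walks of length $j$, so
$$1\le\Delta(i\mid S)\le1+\frac1{4n}.$$

*What the path reveals.* Let $\varepsilon=\alpha^k/128$. Let $i$ have rank $j$, and let $S$ consist of the vertices of smaller rank. Consider $\gamma$ with
$$1-\frac1{4n}\le j\gamma\le1+\frac1{2n}.$$
Adding a missing vertex of rank below $j$ to any set lowers $16F^0_\gamma$ by at least $1/(4n)$. So does removing a vertex of rank above $j$. Since $1/(4n)>16\varepsilon$, an $\varepsilon$-optimal set is either $S$ or $S\cup\{i\}$.

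The values of these two sets differ by $(j\gamma-\Delta(i\mid S))/16$. The threshold of $i$ in an $\varepsilon$-accurate path therefore satisfies
$$|j\gamma_i-\Delta(i\mid S)|\le16\varepsilon.\tag{12}$$

*Detecting a cycle.* Use two rankings. Both list the layers $1,\dots,k-1$ first, followed by the pairs $t',t''$ in the same order. The first puts $t'$ before $t''$ in every pair, and the second reverses every pair.

Let $S$ be the set of vertices that precede the pair of $t$. By (12), the two paths determine
$$\Delta(t''\mid S\cup\{t'\})-\Delta(t''\mid S)$$
to within $32\varepsilon=\alpha^k/4$. This difference is the total weight of the walks in $S\cup\{t',t''\}$ that visit both $t'$ and $t''$. It is at least $\alpha^k$ if their distance is $k$. Otherwise it is at most
$$\sum_{j>k}\alpha^jn^{j+1}\le\alpha^k/8.$$

Two path computations with $L=O(k^2\log n)$ thus decide whether a $k$-cycle survived. Repeating $O(k^k)$ times detects a $k$-cycle with probability at least $2/3$. A path algorithm running in time $(mn)^{1-c}L^{O(1)}$, where we may assume $c<1/2$, would do this in time $O(M^{2-c})$ for every fixed $k$. This contradicts the hypothesis. □

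**Conclusion.** On well-conditioned lattice models, the $\ell_0$- and capped $\ell_1$-problems can be solved globally to high accuracy in almost-linear time. The same holds for their entire paths when the variables are nonnegative. In this setting, the local path of [15] has no polynomial advantage in running time over the global one. The bounds are asymptotic and rely on the flow algorithm of [11]; we have not tested the method numerically. It remains open whether the dependence on $\kappa$ can be made logarithmic within an $(mn)^{1+o(1)}$ bound, and whether the extra factor $n$ is needed for signed paths.
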